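# Constant-Factor Optimal Noisy Graph Search for Multiple Targets with Arbitrary Known Error Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactive graph search labels an object by asking workers whether it belongs to chosen categories of a hierarchy. We study the case where the hierarchy is any directed acyclic graph, the object may have any number of labels, and each category has its own known error rate in $[0,1/2)$. Answers are independent. A strategy must recover all labels with probability at least $1-\varepsilon$, where $\varepsilon\le 1/8$, and its cost is its expected number of queries on the worst label set. We determine the optimal cost of every such instance up to an absolute constant factor. The constant does not depend on the hierarchy, the error rates or $\varepsilon$. We also give a randomized strategy that attains this bound, with expected running time polynomial in the number of nodes and the optimal cost.

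**KEYWORDS:** Crowdsourcing; Interactive Graph Search; Noisy Queries; Partial Orders

## 1 INTRODUCTION

Large labeled datasets are often built by paying workers to answer yes/no questions. When the labels form a hierarchy, one answer can settle many categories: a *yes* confirms every more general category, and a *no* excludes every more specific one. Tao et al. [25] introduced *interactive graph search* (IGS) to study how such questions should be chosen.

Cong et al. [6] observed that workers err more often on some categories than on others, and gave each node its own error rate. For one target in a tree with $n$ nodes, their Bayesian strategy asks at most $2\log_\alpha n$ queries in expectation. However, $\alpha$ tends to $1$ when the degree grows, when the allowed failure probability shrinks, or when even one error rate approaches $1/2$. The bound therefore does not tell us what a given mixture of easy and hard questions should cost. Moreover, real hierarchies are directed acyclic graphs (DAGs), and real objects have several labels [21, 27].

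Consider a photograph of a pond. The question "is there a dabbling duck?" may need hundreds of votes. An easy question can make it unnecessary, through a *no* on "bird" or a *yes* on "mallard". The opposite also happens, since a reliable *no* on one hard category can save thousands of easy questions about its subcategories. Thus neither easy questions nor hard questions should always come first. Maintaining a posterior explicitly is also out of reach, because there can be exponentially many label sets.

Without noise, Linial and Saks [17, 18] proved that the multi-target problem needs $\Theta(\log N)$ queries, where $N$ is the number of possible label sets. In this paper, we find the corresponding answer for arbitrary known node-dependent error rates and achieve it efficiently. Our guarantee concerns the worst label set, with no prior and no bound on the number of labels.

We make the following contributions.

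- We give a formula for the optimal cost that is correct up to an absolute constant for every DAG, all error rates below $1/2$ and every $\varepsilon\le1/8$. It has one term for locating the labels and one for confirming them (Section 2).
- We show how to settle a chain of categories for about the cost of one confirmation, plus an amount paid by the decrease of a global, efficiently estimable potential (Section 3).
- We give a random order of chains that interleaves easy and hard questions. Its total overhead is constant-factor optimal, however many difficulty levels there are (Section 4).
- We prove matching lower bounds for all adaptive strategies (Section 5).

## 2 PROBLEM DEFINITION

The hierarchy is a DAG with a set $V$ of $n\ge1$ nodes. We write $u\preceq v$ if $u$ reaches $v$, allowing $u=v$. We then call $u$ an *ancestor* of $v$ and say that $v$ is *deeper*. A *chain* consists of pairwise comparable nodes, and an *antichain* of pairwise incomparable nodes. A set is *closed* if it contains all ancestors of its members.

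The unknown *target set* $Z$ is an arbitrary antichain, possibly empty. A node is *positive* if it reaches a target and *negative* otherwise. The positive nodes form a closed set $S^*$, and $Z\mapsto S^*$ is a bijection between antichains and closed sets. A query on $v$ reports whether $v$ is positive. It is wrong with a known probability $e_v\in[0,1/2)$, independently of all other queries, including repeated ones.

**Definition 1 (Multi-Target Noisy Search).** *Given the DAG, the error rates and $\varepsilon\in(0,1/8]$, a randomized adaptive strategy is valid if it outputs $Z$ with probability at least $1-\varepsilon$ for every $Z$. Its cost is the maximum over $Z$ of its expected number of queries. $\mathrm{OPT}$ is the infimum of the costs of valid strategies.*

**Levels.** Let $B_v=-\frac12\ln\big(4e_v(1-e_v)\big)\in(0,\infty]$. By the Chernoff bound, the majority of $m$ answers on $v$ is wrong or tied with probability at most $\exp(-mB_v)$. The *level* $\ell_v$ is the least integer $\ell\ge0$ with $16^\ell B_v\ge1$. Put $c_v=16^{\ell_v}$ and $L=\max_v\ell_v$. Then
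$$c_vB_v\ge1\ \text{ for all } v,\qquad c_vB_v<16\ \text{ if }\ell_v\ge1. \tag{1}$$

**The cost of locating.** Counting closed sets treats all nodes alike. We instead count objects in which node $v$ has $c_v$ copies.

**Definition 2 (Scenario).** *A scenario is a family $(S_\sigma)$ of closed sets, indexed by the words $\sigma\in\{1,\dots,16\}^L$, such that for every $v$, whether $v\in S_\sigma$ depends only on the first $\ell_v$ letters of $\sigma$. The number of scenarios is $\widehat N$.*

**The cost of confirming.** For $K\ge16^L$, let $y_v=K/(\varepsilon c_v)\ge8$ and
$$r_v(K)=\begin{cases}\max\{1,\ (\ln y_v)/B_v\},&\ell_v=0,\\ c_v\ln y_v,&\ell_v\ge1,\end{cases}\qquad R(K)=\max_{A\text{ antichain}}\ \sum_{v\in A}r_v(K).$$
By (1),
$$(\ln y_v)/B_v\le r_v(K)\le c_v\ln y_v. \tag{2}$$
The function $R$ is continuous and nondecreasing, $R(K)/K$ decreases strictly to $0$, and $R(16^L)\ge16^L$. Hence there is a unique $U\ge16^L$ with $R(U)=U$.

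**Theorem 1.** *For every DAG, all known error rates $e_v\in[0,1/2)$ and every $\varepsilon\in(0,1/8]$,*
$$\mathrm{OPT}=\Theta\big(\ln\widehat N+U\big),$$
*with absolute constants. A valid randomized strategy of cost $O(\mathrm{OPT})$ runs in expected time polynomial in $n$ and $\mathrm{OPT}$.*

We count real arithmetic and sampling as unit operations. The running time must depend on $\mathrm{OPT}$, since that many queries have to be issued. We write $x^+=\max\{x,0\}$ throughout.

**Table 1: Main notation.**

| Notation | Description |
|---|---|
| $\ell_v,\ c_v$ | level of $v$, and $16^{\ell_v}$ |
| $\widehat N,\ U$ | number of scenarios, and cost of confirming |
| $K$ | the algorithm's current guess of the optimal cost |
| $w_v$ | $r_v(K)$ rounded up to a power of $4$ |
| $W$ | largest total weight $\sum w_v$ of an antichain |
| $\Phi$ | potential measuring the remaining uncertainty |

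The upper bound requires two things: inferring where the positive part of a chain ends, and selecting which chains to examine.

## 3 TARGET INFERENCE

Fix $K\ge16^L$. The *weight* $w_v$ is $r_v(K)$ rounded up to a power of $4$. For $1\le j\le L$, let $w^{(j)}$ be $16^j\ln(K/(\varepsilon16^j))$ rounded in the same way. This is the weight of every node of level $j$. Since $(1+\ln16/\ln8)/16<1/4$, (2) gives
$$w^{(j-1)}\le w^{(j)}/4\ \ (2\le j\le L),\qquad w_v\le w^{(1)}/4\ \ (\ell_v=0<L). \tag{3}$$

We use two operations.

- A *probe* of $v$ takes the majority of $2c_v+1$ answers. Its error probability is known and below $1/4$. We add a random flip to make it exactly $1/4$.
- A *test* of $v$ takes the majority of $\kappa w_v$ answers, where $\kappa\ge2$ is an absolute integer constant chosen later. By (2), it errs with probability at most $(\varepsilon c_v/K)^\kappa$.

We also use the noisy binary search of Feige et al. [10]. Among $m$ ordered positions, with each comparison independently wrong with probability $1/4$, it finds the right position with probability at least $3/4$. It uses $O(1+\log m)$ comparisons in the worst case.

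### 3.1 Measuring the Remaining Uncertainty

The *state* is a pair of closed sets $S^-\subseteq S^+$, initially $\emptyset$ and $V$. It is *correct* if $S^-\subseteq S^*\subseteq S^+$. For a chain $C=(x_1\prec\dots\prec x_m)$, the *position* of a closed set $S$ is $|C\cap S|$. Position $a$ is *feasible* if $|C\cap S^-|\le a\le|C\cap S^+|$.

To *record* a feasible position $a$, we add the ancestors of $x_a$ to $S^-$ and delete $x_{a+1}$ and its descendants from $S^+$. Nonexistent nodes $x_0$ and $x_{m+1}$ are ignored. The result is again a state.

A *job* $J=(C,j,t)$ consists of a nonempty chain $C$, a level $j\le L$ that is at least the level of each node of $C$, and an integer *delay* $t\ge0$. We put $c_J=16^j$ and
$$(w_J,\beta_J)=\begin{cases}\big(\max_{v\in C}w_v,\ \ t\big),&j=0,\\ \big(w^{(j)},\ \ t+\ln(K/c_J)\big),&j\ge1.\end{cases}$$
Note that $w_J\ge c_J$, and $w_J\ge w_v$ for all $v\in C$.

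The algorithm holds a finite list of *pending* jobs. For a job $J$ of level $j$ and a word $s$ of length $j$, all sets $S_\sigma$ of a scenario with $\sigma$ extending $s$ have the same position on $C$. Call it $a(J,s)$. Take independent exponential variables $\gamma_{J,s,a}$ of mean $1$, and give each scenario the *score*
$$\sum_{J\text{ pending}}\ \sum_s\big(\gamma_{J,s,a(J,s)}-\beta_J\big)^+.$$
A scenario is *admissible* if $S^-\subseteq S_\sigma\subseteq S^+$ for all $\sigma$. The *potential* $\Phi$ is the expected maximum score of an admissible scenario. It is nonnegative, and it does not increase when we record a position or remove a job. Estimating a logarithmic count by a randomly weighted maximum is an idea from Barvinok and Samorodnitsky [2]; see also [14].

**Lemma 1.** *We have*
$$\Phi\le2\ln\widehat N+2\sum_{J\text{ pending}}c_J\exp(-\beta_J).$$
*Moreover, $\Phi$ can be estimated within additive error $1$, with failure probability $\eta$, in time polynomial in $n$, $K$, $1/\eta$ and the number of jobs.*

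*Proof.* For $\beta\ge0$ we have $\mathbb E\exp((\gamma-\beta)^+/2)=1+\exp(-\beta)$. Jensen's inequality and a sum over all scenarios give
$$\exp(\Phi/2)\le\widehat N\prod_J\big(1+\exp(-\beta_J)\big)^{c_J},$$
which proves the bound.

Describe a scenario by one Boolean variable for each node $v$ and each word of length $\ell_v$. There are at most $nK$ variables. Closedness is a set of implications between pairs of variables, and admissibility fixes some of them. Any function $f$ of a position can be written as
$$f(0)+\sum_k\big(f(k)-f(k-1)\big)\mathbf 1[x_k\in S_\sigma],$$
so the score is affine in the variables. Its maximum is thus a maximum-weight closure, which one minimum cut computes [22].

The maximum is at most the sum of all the $\gamma$'s, whose second moment is polynomially bounded. By Chebyshev's inequality, polynomially many samples suffice. □

### 3.2 Few Positions Keep the Potential High

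A chain of hard nodes may have easier nodes between its members, and these should be asked first. Let $J=(C,j,t)$ with $j\ge1$. A run $x_p,\dots,x_q$ of $C$ is *guarded* if some node $g\in V$ of level less than $j$ satisfies $x_p\preceq g\preceq x_q$.

Repeatedly cut off the shortest guarded prefix of $C$. This produces runs $C_1,\dots,C_k$ with guards $g_1\prec\dots\prec g_k$, and an unguarded, possibly empty, remainder $C_{k+1}$. If $k\ge1$, the *guard job* of $J$ is $((g_1,\dots,g_k),j-1,t)$. It may have its own guard job, and so on. Guard jobs depend only on $J$ and the instance, so they can be listed in advance.

Where there is no guard, the copies of a chain can take different positions. We next show that letting them do so loses little score. A function $T$ on integer vectors is *supermodular* if
$$T(\mathbf a\vee\mathbf b)+T(\mathbf a\wedge\mathbf b)\ge T(\mathbf a)+T(\mathbf b).$$
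It is classical that such functions favor perfectly correlated coordinates [26]. The following lemma limits that advantage.

**Lemma 2.** *Let $T:\{0,\dots,2^h-1\}^c\to[0,F]$ be supermodular. For $0\le k\le h$, let $E_k$ be its mean when all coordinates share $k$ uniformly random leading bits and their other bits are independent and uniform. Then $E_h-E_k\le2F/2^k$.*

*Proof.* It suffices to show $E_{k+1}-E_k\le F/2^k$ for $k<h$. Choose a uniformly random set $G$ of coordinates, and choose the last $h-k-1$ bits of every coordinate independently. For $0\le p,q<2^{k+1}$, let $f(p,q)$ be the value of $T$ when the leading $k+1$ bits are $p$ on $G$ and $q$ elsewhere. Supermodularity gives
$$\Delta(p,q):=f(p,q)+f(p+1,q+1)-f(p,q+1)-f(p+1,q)\ge0.$$
The sum of all the $\Delta(p,q)$ telescopes to four corner values and is at most $2F$.

Let $m$ be uniform in $\{0,\dots,2^k-1\}$. Then $E_{k+1}$ is the mean of $\frac12\big(f(2m,2m)+f(2m+1,2m+1)\big)$. Since $G$ is uniform, $E_k$ is the mean of $\frac12\big(f(2m,2m+1)+f(2m+1,2m)\big)$. Hence
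$$E_{k+1}-E_k=2^{-k-1}\,\mathbb E\sum_m\Delta(2m,2m)\le F/2^k.\qquad\square$$

For a pending job $J$ and a feasible position $a$, let $\Phi_a$ be the potential after recording $a$ and removing $J$.

**Lemma 3.** *Let $J=(C,j,t)$ be pending and put $c=c_J$. If $J$ has a guard job, assume that a position has been recorded for it. If $\rho\ge1$ feasible positions satisfy $\Phi_a\ge\theta$, then*
$$c\ln\rho\le\Phi-\theta+c\beta_J+\begin{cases}0,&j=0,\\ c\big(5+\ln(1+\Phi/c)\big),&j\ge1.\end{cases}$$

*Proof.* The maximum of $m$ independent exponential variables has mean at least $\ln m$. If $j=0$, there is only the empty word. Choose, among the $\rho$ positions, the one with the largest $\gamma$. This choice is independent of the variables of the other jobs, so $\Phi\ge\theta+\ln\rho-\beta_J$.

Now let $j\ge1$. Put a position $a<|C|$ in *block* $i$ if $x_{a+1}\in C_i$, and put position $|C|$ in the block of the remainder. If $a<b$ lie in one block, then $x_{a+1},\dots,x_b$ is unguarded, because each run was chosen as short as possible.

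Suppose that exactly $i$ guards were recorded as positive. Then $C_1,\dots,C_{i-1}$ lie in $S^-$, and the runs after $C_{i+1}$ lie outside $S^+$. So all feasible positions belong to blocks $i$, $i+1$ and $i+2$. We can therefore select $2^h\ge\rho/6$ of our $\rho$ positions in a single block. If $h=0$, the lemma follows from $\rho\le6$ and $\theta\le\Phi$. Otherwise let $a<b$ be the smallest and largest selected positions.

*Every vector $\mathbf a=(a_s)$ of selected positions occurs in an admissible scenario.* For $\sigma$ extending $s$, let $S_\sigma$ be the smallest closed set containing

- $S^-$,
- the nodes $x_1,\dots,x_{a_s}$, and
- all nodes $g\preceq x_b$ of level less than $j$.

This set lies in $S^+$, because $x_b\in S^+$. A node of level less than $j$ belongs to it exactly when the node is in $S^-$ or is an ancestor of $x_b$. That condition does not involve $s$, so we have a scenario. Since $x_{a+1},\dots,x_b$ is unguarded, the nodes $g$ add no member of $C$ beyond $x_a$. The position of $S_\sigma$ is thus $a_s$.

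Let $T(\mathbf a)\in[0,\Phi]$ be the expected maximum score from the other jobs, over admissible scenarios with position vector $\mathbf a$. The componentwise union and intersection of two admissible scenarios are admissible. Their position vectors are $\mathbf a\vee\mathbf b$ and $\mathbf a\wedge\mathbf b$, and the sum of the two scores is unchanged. Hence $T$ is supermodular. Also, $T(a',\dots,a')=\Phi_{a'}\ge\theta$ for each selected $a'$.

Number the selected positions $0,\dots,2^h-1$ in increasing order, and let $k=\min\{h,\lceil\log_2(1+\Phi/c)\rceil\}$. Choose $k$ common leading bits at random. Let each of the $c$ words $s$ take the position with the largest $\gamma_{J,s,\cdot}$ among the $2^{h-k}$ positions having these bits.

The remaining bits are independent and uniform, and the whole choice is independent of the other jobs. By Lemma 2, the mean of $T$ is at least $\theta-2c$; there is no loss if $k=h$. Therefore
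$$\Phi\ge\theta-2c+c\big((h-k)\ln2-\beta_J\big).$$
Finally, $(h-k)\ln2\ge\ln\rho-\ln12-\ln(1+\Phi/c)$, and $2+\ln12<5$. □

### 3.3 Executing a Job

To execute $J$, we estimate $\Phi_a$ for every feasible $a$ and rank the positions by decreasing estimate. We then perform rounds $\nu=0,1,\dots$, in the manner of doubling search [3].

1. Take the $\lceil\exp(2^\nu w_J/c_J)\rceil$ best-ranked positions, or all of them if there are fewer.
2. Run noisy binary search among them, using a probe of $x_b$ for the comparison "is the position at least $b$?". Let $a$ be the result.
3. Test $x_a$ and $x_{a+1}$, where they exist. If the results agree with position $a$, record $a$, remove $J$ and stop.

The *charge* of round $\nu$ is $2^\nu w_J$. A round uses $O(\kappa)$ queries per unit of charge. In an *ideal* execution, tests return the truth, and any estimate with error above $1$ is replaced by the exact value. Probes remain noisy.

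**Lemma 4.** *Suppose that the state is correct, that the guard job of $J$, if any, has been executed, and that $\Phi\le M_1K$. An ideal execution of $J=(C,j,t)$ records the true position $a^*$, and its expected charge is at most*
$$6(\Phi-\Phi_{a^*})+O\big((1+t)w_J\big),$$
*where the hidden constant depends only on $M_1$.*

*Proof.* Only $a^*$ passes the tests. Let $\rho$ be its rank and let $\nu_0$ be the first round that includes it. Then $2^{\nu_0}w_J\le\max\{w_J,2c_J\ln\rho\}$. Each round from $\nu_0$ on succeeds with probability at least $3/4$. The expected charge is therefore at most
$$2^{\nu_0}w_J\Big(1+\sum_{i\ge0}2^i4^{-i}\Big)\le3w_J+6c_J\ln\rho.$$
The $\rho$ best-ranked positions satisfy $\Phi_a\ge\Phi_{a^*}-2$, so Lemma 3 applies with $\theta=\Phi_{a^*}-2$. Its additional terms are $O((1+t)w_J)$, because $c_J\le w_J$ and, when $j\ge1$, $c_J\ln(K/c_J)\le w_J$. □

The last step is where noise helps. Lemma 3 loses about $c_J\ln(K/c_J)$, and confirming one noisy answer already costs that much.

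## 4 QUERY SELECTION

The potential terms in Lemma 4 telescope. It remains to choose chains whose overheads $(1+t)w_J$ have a small sum. Let $W$ be the largest total weight of an antichain. Covering each weight class separately gives overhead $O(W)$ per class. We obtain $O(W)$ in total.

### 4.1 Randomized Strategy

Node $v$ has *class* $i$ if $w_v=4^i$. By (3), the nodes of a class share one level, and each level $j\ge1$ occupies at most one class.

Replace each node $v$ by $w_v$ incomparable copies. Dilworth's theorem [8] states that a poset can be partitioned into as many chains as the size of its largest antichain. We thus obtain $W$ chains of $V$, called *paths*, such that each $v$ lies on exactly $w_v$ of them. They can be computed by bipartite matching.

Let $i_{\max}$ be the largest class, and let $\delta>0$ be a small absolute constant. The *schedule* has steps
$$\tau=i_{\max}+1,\ i_{\max},\ \dots,\ -\lceil\ln(n/\delta)\rceil,$$
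in this decreasing order. For each step $\tau$, path $P$ and class $i$ that occurs on $P$, we independently draw the *item* $(P,i,\tau)$ with probability
$$4^{-i}\min\{1,2^{i-\tau}\}. \tag{4}$$
Items within a step are ordered arbitrarily.

The chain of an item consists of the class-$i$ nodes of $P$. Its main job has this chain, the level of class $i$, and delay $t=(i-\tau)^+$. The *jobs of the item* are its main job and the successive guard jobs. By (3), their weights sum to $O(4^i)$.

Thus hard classes reach their full sampling rate first. Easy classes are sampled sparsely beforehand, which exposes the hard nodes that they make unnecessary.

**Algorithm 1: Multi-target noisy search**

```
Input: the DAG, the error rates e_v, the failure threshold ε
1  for K = 16^L, 2·16^L, 4·16^L, ... do
2      compute the weights and the paths, and draw the schedule;
3      make the jobs of all drawn items pending; S⁻ ← ∅; S⁺ ← V;
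4      for each drawn item, in order, do
5          if its chain contains a node of S⁺ \ S⁻ then
6              execute its jobs in increasing order of level;
7          else remove its jobs;
8      if S⁻ = S⁺ then return the deepest nodes of S⁻;
```

Each value of $K$ is an *attempt*. We abandon an attempt before any round that would raise its total charge above $M_0K$, where $M_0$ is an absolute constant chosen below.

### 4.2 Theoretical Guarantees

Fix the target set. A node is *settled* once its status is implied by the true statuses of the nodes on the items drawn so far. A triple $(P,i,\tau)$ is *live* if its chain has an unsettled node at the start of step $\tau$. Its *overhead* is $4^i(1+(i-\tau)^+)$.

**Lemma 5.** *The expected total overhead of the drawn live items is $O(W)$.*

*Proof.* Put $d=\tau-i$. Whether a triple is drawn is independent of whether it is live. By (4), a live triple contributes in expectation
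$$g(d)=\begin{cases}2^{-d},&d\ge0,\\ 1+|d|,&d<0.\end{cases}$$
The first step contributes at most $W$, so assume $\tau\le i_{\max}$. We count the triples with an unsettled positive node. Reversing the order gives the same bound for negative nodes.

For a path $P$ with a positive node, let $z(P)$ be its deepest positive node and $i(P)$ the class of $z(P)$. Let $v(P,i)$ be its deepest positive node of class $i$, if there is one. A triple is counted only if $v(P,i)$ is unsettled. Settling $z(P)$ settles every positive node of $P$.

A node of class $i$ lies on $4^i$ paths. Hence we have the following fact.

(∗) Each step $\tau\le i$ independently fails to draw a chain through a given class-$i$ node with probability at most $\exp(-1)$.

*Case 1: $i(P)=i+k$ with $k\ge0$.* Applying (∗) to $z(P)$, the triple is counted with probability at most $\exp(-(k-d)^+)$. The sum of these bounds over $k$ is at most $d+2$ for $d\ge0$, and at most $2\exp(-|d|)$ for $d<0$. After multiplication by $g(d)$, the sum over $d$ converges. Each path therefore contributes $O(1)$.

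*Case 2: $i(P)=i-k$ with $k\ge1$.* Fix $k$ and $d$, so that each path has at most one relevant triple. For class $i$, put $\tau'=i+d^++1$. This step belongs to the schedule and precedes $\tau$. We bound the expected number of paths whose node $v(P,i)$ is unsettled after step $\tau'$.

If a path $P'$ has $i(P')\le i-k$, then step $\tau'$ draws its item containing $z(P')$ with probability
$$2^{-i(P')-\tau'}\ \ge\ q_i:=4^{-i}\,2^{k-d^+-1}.$$
Assign each positive node $v$ of class $i$ to the first of the following types that applies.

(a) Some path $P'$ through $v$ has $i(P')\ge i+k$. By (∗) applied to $z(P')$, node $v$ remains unsettled with probability at most $\exp(-(k-d^+)^+)\le2^{d^+-k}$.

(b) At least half of the paths $P'$ through $v$ have $i(P')\le i-k$. Then $v$ remains unsettled with probability at most $\exp(-q_i4^i/2)\le4\cdot2^{d^+-k}$.

(c) Otherwise, more than half of the paths $P'$ through $v$ have $|i(P')-i|<k$.

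Types (a) and (b) account for at most $4W2^{d^+-k}$ paths in expectation.

For type (c), let $m_i$ be the number of paths with $|i(P')-i|<k$. Then $\sum_im_i\le2kW$. Incomparable nodes share no path, so an antichain of type-(c) nodes of class $i$ has at most $2m_i/4^i$ members. By Dilworth's theorem, these nodes split into at most $2m_i/4^i$ chains.

Fix one such chain $D$. List the paths $P$ with $i(P)=i-k$ and $v(P,i)\in D$, starting with the deepest $v(P,i)$. Drawing the item containing $z(P)$ for one listed path settles $v(\cdot,i)$ for that path and all later ones. The expected number left unsettled is thus at most $\sum_{h\ge1}(1-q_i)^h\le1/q_i$. Type (c) therefore accounts for at most
$$\sum_i\frac{2m_i}{4^iq_i}\le8kW2^{d^+-k}$$
paths in expectation.

If $d<0$, the later steps $i,\dots,\tau+1$ give an independent factor $\exp(-|d|)$ by (∗). There are only $W$ paths, so Case 2 contributes at most
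$$W\sum_{k\ge1}\sum_{d\in\mathbb Z}g(d)\exp\big(-(-d)^+\big)\min\big\{1,\ 12k\,2^{d^+-k}\big\}.$$
Bounding $\min\{1,x\}$ by $\sqrt x$ shows that the double sum converges. □

We can now prove the upper bound.

**Theorem 2.** *For suitable absolute constants $\delta$, $M_0$ and $\kappa$, Algorithm 1 is valid and has cost $O(\ln\widehat N+U)$. Its expected running time is polynomial in $n$ and $\ln\widehat N+U$.*

*Proof.* We choose $\delta$, then $M_0$, then $\kappa$. In each attempt we use enough samples in Lemma 1 that all estimates are accurate with probability at least $1-\delta$.

*Correctness.* If no test errs, the state remains correct, so any output is correct. Each round has at most two tests, and each tested node has $c_v$ at most the charge of the round. The probability of a wrong test in attempt $K$ is therefore at most
$$2M_0K\cdot\frac{\varepsilon}{K}\Big(\frac{\varepsilon16^L}{K}\Big)^{\kappa-1}\le\delta\varepsilon\,\frac{16^L}{K}, \tag{5}$$
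provided that $2M_08^{1-\kappa}\le\delta$. The sum over all attempts is at most $2\delta\varepsilon\le\varepsilon$.

*Success for large $K$.* Let $K\ge K^*:=\max\{U,\ln\widehat N\}$. Then $W\le4R(K)\le4K$. The jobs of an item of class $i$, level $j$ and delay $t$ satisfy
$$\sum_Jc_J\exp(-\beta_J)\le\exp(-t)\Big(1+\sum_{1\le j'\le j}\frac{16^{2j'}}{K}\Big).$$
The inner sum is empty if $j=0$ and is at most $2\cdot16^j4^i/K$ otherwise. Also,
$$\sum_\tau\min\{1,2^{i-\tau}\}\exp\big(-(i-\tau)^+\big)\le3.$$
Since each level $j\ge1$ has at most one class, the expected sum of $c_J\exp(-\beta_J)$ over the schedule is at most
$$3W\Big(\frac43+\frac2K\sum_{j\le L}16^j\Big)\le11W.$$

By Markov's inequality, Lemmas 1 and 5, and (∗), each of the following holds with probability at least $1-\delta$:

1. The initial potential is at most $M_1K$, where $M_1=2+88/\delta$.
2. The drawn live items have total overhead $O(K/\delta)$.
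3. Every node lies on a drawn item.

Fix a schedule with these properties, and consider an ideal attempt with no limit on its charge. After an item is processed, the state determines all of its nodes and everything they imply. So only live items are executed, and the attempt ends with $S^-=S^+$.

In Lemma 4 the potential differences sum to at most $M_1K$. By (3), the other terms sum to a constant times the total overhead. The expected charge is thus at most $M_2K$, where $M_2$ depends only on $\delta$. Put $M_0=M_2/\delta$. The ideal charge then exceeds $M_0K$ with probability at most $\delta$.

The real attempt agrees with the ideal one until a test errs, an estimate is inaccurate, or the limit is reached. By (5), it therefore returns with probability at least $1-6\delta$.

*Cost and time.* Attempt $K$ always uses $O(K)$ queries. We have $W\le4\max\{K,U\}$ in every attempt, so its running time is polynomial in $n$ and $\max\{K,U\}$. The degree $q\ge1$ of this polynomial does not depend on $\delta$. Choose $\delta$ with $6\delta\le2^{-q-1}$.

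Beyond $K^*$, the probability of reaching the next attempt falls by a factor $2^{q+1}$ each time. The expected number of queries and the expected time are therefore bounded by convergent geometric series. They are $O(K^*)$ and polynomial in $n$ and $K^*$, respectively. □

## 5 LOWER BOUNDS

Fix a valid strategy of finite cost $Q$, and let $n_v$ be its number of queries on $v$. Let $\Pi$ be its transcript, including its random choices. The divergence between the two answer distributions at $v$ is $D_v=(1-2e_v)\ln\frac{1-e_v}{e_v}$. With $x=1-2e_v$,
$$D_v=2\sum_{k\ge1}\frac{x^{2k}}{2k-1}\le2\sum_{k\ge1}\frac{x^{2k}}{k}=4B_v. \tag{6}$$

### 5.1 The Cost of Confirming

**Lemma 6.** $Q=\Omega(U)$.

*Proof.* Take $K=U$ and an antichain $A$ with $\sum_{v\in A}r_v=U$. Let $S^*$ consist of the strict ancestors of $A$ and a uniformly random subset of $A$. Only the statuses in $A$ vary, and they remain independent given $\Pi$.

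Let $p_v\le1/2$ be the posterior probability of the less likely status of $v\in A$. Given $\Pi$, any output is right with probability at most $\prod_v(1-p_v)$. By validity and Markov's inequality, the event $\prod_v(1-p_v)\ge1-2\varepsilon$ has probability at least $1/2$. On this event,
$$p_v\le\tfrac14\ \text{ and }\ n_v\ge1\ \text{ for all }v\in A,\qquad\sum_vp_v\le-\ln(1-2\varepsilon)\le3\varepsilon.$$
Hence the nodes with $p_v\le12\varepsilon r_v/U$ have total $r_v$ at least $3U/4$.

Consider such a node. If $e_v=0$, then $r_v=1\le n_v$. Otherwise, (2) gives $p_v\le12(\ln y_v)/y_v\le12/\sqrt{y_v}$. Put $\varphi(p)=(1-2p)\ln\frac{1-p}{p}\ge0$. Since $p_v\le1/4$,
$$\ln y_v\le2\ln(1/p_v)+2\ln12\le6\ln(1/p_v)\le18\,\varphi(p_v).$$
By (1) and (6),
$$r_v\le1+16(\ln y_v)/B_v\le n_v+1152\,\varphi(p_v)/D_v. \tag{7}$$

For any $v\in A$ with $e_v>0$, let $\xi_v=\pm1$ be its true status and $\Lambda_v$ the log-likelihood ratio of its answers. Each answer adds $D_v$ to $\xi_v\Lambda_v$ in expectation, so Wald's identity gives $\mathbb E[\xi_v\Lambda_v]=D_v\mathbb E[n_v]$. Also, $\mathbb E[\xi_v\Lambda_v\mid\Pi]=\varphi(p_v)$. Thus $\mathbb E[\varphi(p_v)]/D_v=\mathbb E[n_v]$.

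Summing (7) on the event above and taking expectations yields $3U/8\le1153\,Q$. □

### 5.2 The Cost of Locating

**Lemma 7.** $Q=\Omega(\ln\widehat N)$.

*Proof.* Choose a scenario uniformly, fix a word $\sigma$, and set $S^*=S_\sigma$. Let $X_j$ be the set of positive nodes of level $j$, and let $H_j=H(X_j\mid X_{<j})$ be its conditional entropy in nats.

A scenario specifies one set of level-$j$ nodes for every word of length $j$. Apply the chain rule to these sets in order of word length, and keep only the conditioning on prefixes. Words of equal length are symmetric, so
$$\ln\widehat N\le\sum_{j=0}^L16^jH_j. \tag{8}$$

Let $\widehat X_j$ be the value of $X_j$ implied by the output. Consider the equal mixture of the point mass at $\widehat X_j$ and the law of $X_j$ given $X_{<j}$. Entropy is at most cross-entropy against this mixture, so
$$H(X_j\mid X_{<j},\Pi)\le\ln2+\mathbb E\Big[\mathbf 1[\widehat X_j\ne X_j]\,\ln\frac1{\mathbb P(X_j\mid X_{<j})}\Big]\le\ln2+\varepsilon H_j.$$
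The last step holds because the error probability is at most $\varepsilon$ for each fixed $S^*$. Hence
$$I(S^*;\Pi\mid X_{<j})\ge\tfrac78H_j-\ln2. \tag{9}$$

Given $X_{<j}$ and the past, an answer on a node of level less than $j$ carries no information about $S^*$. An answer on any other node $v$ carries at most $\min\{\ln2,D_v\}\le64/c_v$ nats, by (1) and (6). The chain rule over the queries gives
$$\sum_j16^jI(S^*;\Pi\mid X_{<j})\le\sum_v\mathbb E[n_v]\,\frac{64}{c_v}\sum_{j\le\ell_v}16^j\le69\,Q.$$
With (8) and (9), this yields $\frac78\ln\widehat N\le69Q+16^L$. Finally, $16^L\le U=O(Q)$ by Lemma 6. □

Lemmas 6 and 7 and Theorem 2 together prove Theorem 1.

### 5.3 Special Cases

**Corollary 1.** *Suppose that all nodes have the same error rate $e\in[0,1/2)$, and let $B=B_v$. If the DAG has $N$ antichains, the largest of size $\omega$, then for $\varepsilon\le1/8$,*
$$\mathrm{OPT}=\Theta\Big(\frac{\ln N}{(1-2e)^2}+\frac{\omega\ln(\omega/\varepsilon)}{B}\Big).$$

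*Proof.* All nodes have the same $c_v=c=\Theta((1-2e)^{-2})$, and $\widehat N=N^c$. Put $y=U/(\varepsilon c)$. From $U=\omega\,r_v(U)$ and $c\le r_v(U)\le c\ln y\le c\sqrt y$, we get $\omega/\varepsilon\le y\le(\omega/\varepsilon)^2$. So $U=\Theta(\omega+\omega\ln(\omega/\varepsilon)/B)$. The term $\omega$ is absorbed because $N\ge2^\omega$. □

For $e=0$ this is the bound of Linial and Saks. For constant $e>0$ and constant $\varepsilon$, the first term dominates on a long chain and the second on a large antichain. Neither term of Theorem 1 can therefore be dropped.

Unequal rates change the answer substantially. Take a chain of $2m$ nodes whose error rates alternate between $0$ and $1/2-\eta$, with $0<\eta\le1/4$. Fixing the error-free nodes leaves at most one hard node free, so $\ln\widehat N=\Theta(\log m+\eta^{-2})$. Theorem 1 gives
$$\mathrm{OPT}=\Theta\big(\log m+\eta^{-2}\log(1/\varepsilon)\big).$$
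If every node had the larger rate, the cost would be $\Theta(\eta^{-2}\log(m/\varepsilon))$.

## 6 RELATED WORK

**Interactive Graph Search.** Parameswaran et al. [21] studied non-adaptive search for one or several targets. Adaptive error-free search for one target is treated in [19, 25], and a budgeted version with several targets in [27]. Our noise model is that of Cong et al. [6]. Their problem promises one target in a tree and averages over a prior. Ours allows any target set in any DAG and takes the worst case, so Theorem 1 does not bound the approximation ratio for their objective.

**Searching Partial Orders.** The closest earlier result is the $\Theta(\log N)$ bound of Linial and Saks [17, 18] for error-free queries. Faigle et al. [9] implemented it efficiently for trees, series-parallel orders and interval orders. Amarilli et al. [1] applied it to crowd mining, treating the crowd as a reliable oracle. Tao [24] bounds the cost of approximate monotone classification in terms of the width, with fixed labels and equal query costs. Unequal costs without noise have been studied for one target, for example on chains [16] and trees [23].

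**Noisy Search and Hypothesis Testing.** For a chain with a common error rate, Feige et al. [10] gave the optimal order of growth, and sharp constants are known [7, 13]. The model of [12, 15] has unknown monotone answer probabilities and asks for an approximate threshold. General active hypothesis testing has asymptotically optimal policies [4, 20] and approximation algorithms [11]. These work with an explicit list of hypotheses, which can be exponentially long here. The ratios in [11] also depend on the number of hypotheses and on a separation parameter. A weighted sum of conditional entropies, as in (8), was used by Coester and Lee [5] for metrical task systems.

## 7 CONCLUSION

We have determined, up to an absolute constant, the worst-case expected cost of multi-target search on every DAG with known independent node-dependent noise and $\varepsilon\le1/8$. A randomized strategy attains this cost in expected time polynomial in the size of the hierarchy and the cost itself. The constants are large, and we have not evaluated the strategy experimentally. Our proof uses the cost of confirmation to absorb a logarithmic loss in Lemma 3. It therefore does not settle the related problem in which queries are error-free but have arbitrary prices.
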